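\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}

\title{Mann--Ishikawa iterations for Lipschitz pseudocontractive mappings in Banach spaces: a superlinear lower bound and a common counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonexpansive mapping with a fixed point, Halpern's iteration has residuals of order $1/n$ in every normed space. We prove that this rate does not extend to $L$-Lipschitz pseudocontractive mappings, for any $L>1$, within the class of methods that form convex combinations of the starting point and earlier values of the mapping. The coefficients may be adaptive and the memory unlimited. For every large $N$ we construct a finite-dimensional example on which, after $N$ evaluations, each such method has residual at least $(\log\log\log N)^{1/4}/(4N)$ times the initial distance to the fixed point. We also construct one $L$-Lipschitz pseudocontraction with a fixed point, on a renorming of $\ell_1$, for which no such method started at the origin has residuals $O(1/n)$. For the same mapping and starting point, every Ishikawa-type scheme with a fixed number of stages and stepsizes bounded away from zero is unbounded.

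\medskip
\noindent{\bf Mathematics Subject Classification:} 47H06, 47H09, 47H10, 47J25, 65Y20
\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space. A mapping $T:X\to X$ is called pseudocontractive if
\begin{equation}\label{pc}
\|x-y\|\le\|(1+t)(x-y)-t(Tx-Ty)\|,\qquad \forall x,y\in X,\ t>0.
\end{equation}
Equivalently, $I-T$ is accretive. Every nonexpansive mapping has this property. For $\mu\in(0,1)$, we call $T$ $\mu$-strongly pseudocontractive if $T/(1-\mu)$ is pseudocontractive. If such a mapping has a fixed point $x^*$, the choice $t=(1-\mu)/\mu$ gives
\begin{equation}\label{eb}
\|x-Tx\|\ge\mu\|x-x^*\|,\qquad\forall x\in X,
\end{equation}
so the fixed point is unique.

The classical method for Lipschitz pseudocontractions is that of Ishikawa \cite{Ish}:
\begin{equation}\label{ish}
\begin{cases}
y^n=(1-p_n')x^n+p_n'Tx^n,\\
x^{n+1}=(1-p_n)x^n+p_nTy^n.
\end{cases}
\end{equation}
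It converges for self-mappings of compact convex subsets of a Hilbert space when $0\le p_n\le p_n'\le 1$, $p_n'\to0$ and $\sum p_np_n'=\infty$. Chidume and Mutangadura \cite{CM} showed that the first line of (\ref{ish}) cannot be omitted. Variants with more stages have also been studied; see \cite{Noor}.

Dinh and Kim \cite{DK} start from (\ref{pc}) and (\ref{ish}) in their work on equilibrium and fixed point problems in Hilbert spaces. Their algorithms follow the extragradient principle \cite{Kor}, in which an implicit subproblem is replaced by two simpler steps. Since (\ref{pc}) involves only the norm, one may ask whether this principle survives without an inner product. Can a bounded number of explicit steps do the work of one implicit step?

We study this question for general averaging processes in the spirit of Mann \cite{Mann}. Call $\{x^n\}$ a \emph{Mann sequence} for $T$ if
\begin{equation}\label{mann}
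x^n\in\conv\{x^0,Tx^0,\dots,Tx^{n-1}\},\qquad \forall n\ge1.
\end{equation}
Thus $x^n$ costs $n$ evaluations of $T$. The coefficients are unrestricted and may even be chosen with full knowledge of $T$. Once their intermediate points are listed in order, the Krasnosel'skii--Mann, Ishikawa and Noor iterations are all of this form. So are Halpern's iteration anchored at $x^0$, and proximal methods whose subproblems are solved by successive approximation.

For nonexpansive mappings with a fixed point, the best rate in this class is known. Sabach and Shtern \cite{SS} obtained $\|x^n-Tx^n\|=O(\|x^0-x^*\|/n)$ for Halpern's iteration. Contreras and Cominetti \cite{CC} showed that the order $1/n$ is optimal for general Mann iterations in normed spaces; see \cite{BCL} for Halpern iterations of Lipschitz mappings. For Lipschitz pseudocontractions in Hilbert spaces, the order $1/n$ is attained by an anchored extragradient method \cite{YR}. In arbitrary Banach spaces, Chidume and Zegeye \cite{CZ} constructed a Mann sequence with vanishing residuals, and K\"ornlein and Kohlenbach \cite{KK} gave rates for it. We know of no earlier lower bound separating Lipschitz pseudocontractions from nonexpansive mappings.

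We prove such a separation. Put
$$\lambda(N)=(\log\log\log N)^{1/4}.$$
For each $L>1$ and all large $N$, Theorem~\ref{T1} gives an $L$-Lipschitz pseudocontraction of a finite-dimensional normed space, with a unique fixed point $x^*\neq0$, such that every Mann sequence with $x^0=0$ satisfies
$$\min_{n\le N}\|x^n-Tx^n\|\ge\frac{\lambda(N)}{4N}\,\|x^0-x^*\|.$$
For $\mu$-strongly pseudocontractive mappings, it shows that the worst-case cost of halving the distance to $x^*$ by a Mann sequence is superlinear in $1/\mu$. This cost is $O(1/\mu)$ in Hilbert spaces and in $\ell_1^d$, while our norms are arbitrarily close to that of $\ell_1^d$.

Theorem~\ref{T2} combines these examples into one mapping on a renormed $\ell_1$. Starting from the origin, no Mann sequence for it has residuals $O(1/n)$. Moreover, (\ref{ish}) and all its analogues with a fixed number of stages are unbounded whenever $\inf p_n>0$.

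The restriction to (\ref{mann}) is used throughout. We make no claim about methods with projection steps or negative coefficients, and the latter include the extragradient method itself. Errors are measured against $\|x^0-x^*\|$, not against the diameter of an invariant set.

Some ingredients have clear antecedents. The probabilistic reading of Mann iterations and the use of shift operators as hard examples come from \cite{CSV,CC}. The link between positivity and contractivity of discretization methods is classical \cite{Spi}. The norm in Lemma~\ref{Lnorm} is a storage function in the sense of Willems \cite{Wil}. The new steps are Lemma~\ref{Lfault}, which shows that fast progress forces a loss of positivity whatever the coefficients are, and a construction that amplifies this loss over many time scales.

Section 2 contains comparison bounds and two lemmas. The finite-dimensional examples are built and analysed in Section 3, and they are assembled into one mapping in Section 4.

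\section{Preliminaries}

We write $t_\pm=\max\{\pm t,0\}$. For integers $c\ge0$ we use the ramps $\rho_c(t)=\min\{1,(t-c)_+\}$. They are nondecreasing, and $\sum_{c<H}\rho_c(t)=\min\{t_+,H\}$.

The following upper bounds use standard arguments and are included only for comparison.

\begin{proposition}\label{Pup}
Let $T:X\to X$ be $L$-Lipschitz, $L\ge1$, and $\mu$-strongly pseudocontractive, $\mu\le\frac12$, with fixed point $x^*$. A Mann sequence can halve the distance to $x^*$ with
\begin{itemize}
\item[(a)] $O(L/\mu)$ evaluations if $X$ is a Hilbert space or $X=\ell_1^d$;
\item[(b)] $O((L/\mu)\log(L/\mu))$ evaluations in every Banach space.
\end{itemize}
\end{proposition}

\begin{proof}
Assume $x^*=0$.

(a) In a Hilbert space, put $F=I-T$ and use (\ref{ish}) with $p_n=p_n'=h=1/(8L+8)$. One step is $y=x-hFx$, $x^+=x-h(hFx+Fy)$. Since $\|Fy-Fx\|\le\frac18\|Fx\|$ and $\|y\|\ge\frac78\|x\|$,
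$$\|x^+\|^2\le\|x\|^2-2h\mu\|y\|^2-2h^2\langle Fx,Fy\rangle+h^2\|hFx+Fy\|^2\le(1-h\mu)\|x\|^2.$$
In $\ell_1^d$, the formula for the logarithmic norm shows that the Jacobian $(J_{li})$ of $T$ satisfies $J_{ii}+\sum_{l\ne i}|J_{li}|\le1-\mu$ almost everywhere. As $J_{ii}\ge-L$, the mapping $(LI+T)/(L+1)$ is a contraction with ratio $1-\mu/(L+1)$.

(b) Let $h=1/(2L)$. The mapping $y\mapsto(x+hTy)/(1+h)$ is a $\frac12$-contraction, and its fixed point has norm at most $\|x\|/(1+h\mu)$. Iterating it $p$ times from $x$, where $2^{1-p}\le h\mu/4$, gives a point of norm at most $(1-h\mu/4)\|x\|$. Repeat this $O(L/\mu)$ times.
\end{proof}

Fix an integer $K\ge4$ and define
$$q_i=i^{-3}\quad(2\le i\le K),\qquad q_1=1-\sum_{i=2}^Kq_i,\qquad w_i=q_i+\dots+q_K.$$
Then $q_1\ge\frac34$, $w_1=1$, and $\bar w:=\sum_iw_i=\sum_iiq_i\le2$. For $z\in\R^K$ put
$$Sz=(0,z_1,\dots,z_{K-1}),\qquad |z|_w=\sum_iw_i|z_i|,\qquad\bar y(z)=\sum_iq_iz_i,$$
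and let $e_1=(1,0,\dots,0)$. For integers $4\le k\le K$ put $\beta_k=k^{-2k}$, $\Lambda_k=k^{3k^3}$, and
$$y_k(z)=\beta_k\big(\tfrac14z_1-z_2\big)+q_kz_k,\qquad\omega_k(z)=|y_k(z)|+|\bar y(z)-y_k(z)|.$$
We will use the inequality
\begin{equation}\label{pos}
\beta_k\big(\tfrac14-t\big)+q_k\frac{t^{k-1}}{(k-1)!}\ge0,\qquad\forall t\ge0.
\end{equation}
It is clear for $t\le\frac14$. For $t\ge\frac14$ it follows from $k^34^{k-2}(k-1)!\le k^{2k}$.

\begin{lemma}\label{Lnorm}
For $4\le k\le K$ there is a norm $\|\cdot\|_k$ on $\R^K$ such that, for all $z$,
\begin{itemize}
\item[(a)] $|z|_w\le\|z\|_k\le(1+16\beta_k)|z|_w$, and $\|e_1\|_k=1$;
\item[(b)] $\|Sz\|_k+\omega_k(z)\le(1+16\beta_k)\|z\|_k$;
\item[(c)] $\|z+t(Sz-z)\|_k\le\|z\|_k-t\omega_k(z)+o(t)$ as $t\downarrow0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $|z|_q=\sum_iq_i|z_i|$ and $z(t)=e^{-t}e^{tS}z$. Define
$$\|z\|_k=\sup_{t\ge0}\Big\{|z(t)|_w+\int_0^t\omega_k(z(s))\,ds\Big\}.$$
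This is a supremum of seminorms and is at least $|z|_w$. Since $q_2=\frac18$, we have
\begin{equation}\label{basic}
|Sz|_w+|z|_q=|z|_w,\qquad\omega_k(z)\le|z|_q+2\beta_k|z_2|\le(1+16\beta_k)|z|_q.
\end{equation}
For $z\ge0$, the first relation gives $|z(t)|_w+\int_0^t|z(s)|_q\,ds=|z|_w$. For general $z$ this holds with `$\le$', because $e^{tS}$ has nonnegative entries. The upper bound in (a) follows.

If $z=e_1$, then $z_i(t)=e^{-t}t^{i-1}/(i-1)!$, so $y_k(z(t))\ge0$ by (\ref{pos}). The functional $\bar y-y_k$ has nonnegative coefficients. Hence $\omega_k(z(t))=|z(t)|_q$, and $\|e_1\|_k=|e_1|_w=1$.

Assertion (b) follows from (a) and (\ref{basic}). The semigroup property gives $\|z(t)\|_k+\int_0^t\omega_k(z(s))\,ds\le\|z\|_k$, which implies (c).
\end{proof}

Next, let $P$ be a stochastic matrix on $\{-1,0,\dots,N\}$ such that
\begin{equation}\label{tri}
P(-1,-1)=1,\qquad P(n,j)=0\quad\text{for }j\ge n\ge0.
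\end{equation}
It acts on functions by $Pf(n)=\sum_jP(n,j)f(j)$. Put $Q=\sum_{i=1}^Kq_iP^i$. Let $Z_0,Z_1,\dots$ be the Markov chain with transition matrix $Q$, and let $\E_n$ denote expectation when $Z_0=n$. The chain decreases strictly until it reaches $-1$.

For a function $\psi\ge0$ on these states and an order $k\in\{4,\dots,K\}$, set
$$Y_c=\Big(\beta_k\big(\tfrac14P-P^2\big)+q_kP^k\Big)\rho_c(\psi),\qquad V=\sum_{c\ge0}(Y_c)_-.$$
The next lemma says that if $\psi$ grows quickly, then the chain often visits states at which some $Y_c$ is negative.

\begin{lemma}\label{Lfault}
Suppose that $\psi\ge0$, $\psi(-1)=0$ and $\psi\le Q\psi+2$. Let $-1\le a<b\le N$, $W=\{a+1,\dots,b\}$, and $\tau=\min\{i:Z_i\le a\}$. Then there are a set $J\subset W$ and integers $c(j)\ge0$, $j\in J$, with no value repeated more than $k^6$ times, such that:
\begin{itemize}
\item[(a)] every $j\in J$ satisfies $Y_{c(j)}(j)\le-\beta_k/8$, and also $V(j)\le\frac12$ if $a=-1$;
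\item[(b)] for every $n\le b$,
$$\psi(n)\le28\Big(\frac{|W|}k+1\Big)+\Lambda_k\,\E_n\Big[\psi(Z_\tau)+\#\{i<\tau:Z_i\in J\}\Big].$$
\end{itemize}
\end{lemma}

\begin{proof}
Write $\beta=\beta_k$. Call a pair $(j,c)$ a \emph{fault} if $Y_c(j)\le-\beta/8$ and, in the case $a=-1$, also $V(j)\le\frac12$.

Scan $W$ in increasing order. Put $j$ into $J$ if there is a fault $(j,c)$ whose level $c$ has so far been assigned fewer than $k^6$ times, and assign one such level as $c(j)$. Then (a) holds. Let $\Sigma$ be the set of levels that are eventually assigned $k^6$ times. We have $|\Sigma|\le|W|/k^6$, and every fault $(j,c)$ with $j\in W\setminus J$ has $c\in\Sigma$.

\emph{Step 1: penalized maxima.} Let $h(n)$ be the expectation in (b). Then $h=\psi$ on $\{n\le a\}$ and $h=Qh+\mathbf 1_J$ on $W$. Put $B=k^{3k}$, and for $1\le r\le k^2$ define
$$u_r=\psi-B^rh,\qquad U_r(n)=\max_{j\le n}u_r(j).$$
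We have $U_r(a)=0$, $U_{r+1}\le U_r$, and
\begin{equation}\label{drift}
u_r\le Qu_r+2-B^r\mathbf 1_J\quad\text{on }W.
\end{equation}
In particular, $U_r(n)\le U_r(n-1)+2$ for $n\in W$, and $u_r(n)<U_r(n-1)$ for $n\in J$.

Divide $W$ into at most $|W|/k+1$ consecutive blocks $(t,t']$, each with at most $k$ elements. Say that $r$ is \emph{active} in a block if $U_r(t')\ge U_r(t)+24$. Call the block \emph{exceptional} if more than $k$ values of $r$ are active in it. By the pigeonhole principle, an exceptional block contains a state $n$ such that
$$u_r(n)=U_r(t'),\qquad u_{r'}(n)=U_{r'}(t')$$
for two active values $r<r'$. Fix such a triple $(n,r,r')$ for each exceptional block. Note that $n\notin J$ and $\psi(n)\ge u_r(n)\ge24$.

\emph{Step 2: the pair $(n,c)$ with $c=\lfloor\psi(n)\rfloor-23$ is a fault.} Put $\theta=1/(B^{r'-r}-1)$. Then $\theta\le\beta/16$, and
\begin{equation}\label{comb}
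\psi=(1+\theta)u_r-\theta u_{r'}.
\end{equation}
On $\{j\le n\}$, consider the nonnegative functions $D=u_r(n)-u_r$ and $D'=u_{r'}(n)-u_{r'}$. They vanish at $n$. By (\ref{drift}), $QD\le D+2$ and $QD'\le D'+2$ on $(a,n]$. Moreover, $D(j)\ge24$ for $j\le t$, and
\begin{equation}\label{diff}
\psi(j)=\psi(n)-(1+\theta)D(j)+\theta D'(j).
\end{equation}

For $j\le t$, it follows that $\rho_c(\psi(j))\le\theta D'(j)$. Since $n\le t+k$, the measure $P^k(n,\cdot)$ is supported on these states. Using $q_kP^k\le Q$, we obtain
\begin{equation}\label{far}
q_kP^k\rho_c(\psi)(n)\le\theta\,QD'(n)\le2\theta\le\beta/8.
\end{equation}

Let $j_1,j_2$ be the first two positions of the chain with matrix $P$ started at $n$. Since $P\le\frac43Q$,
$$\E D(j_1)\le\tfrac83,\qquad\E\big[D(j_2)\mathbf 1_{\{j_1>a\}}\big]\le\tfrac43\big(\tfrac83+2\big)<7.$$
If $j_1\le a$, then $D(j_1)\ge24$. So by Markov's inequality, the probability that $D(j_2)>20$ is at most $\frac19+\frac7{20}<\frac12$. When $D(j_2)\le20$, (\ref{diff}) gives $\psi(j_2)\ge\psi(n)-22\ge c+1$. Therefore $P^2\rho_c(\psi)(n)\ge\frac12$. Together with (\ref{far}), this yields
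$$Y_c(n)\le\beta\big(\tfrac14-\tfrac12\big)+\beta/8=-\beta/8.$$

Suppose now that $a=-1$. Then $QD'\le D'+2$ also holds at the absorbing state, so $P^2D'(n)<7$. Put $c_0=\lfloor\psi(n)\rfloor$. For $l\ge c_0$ we use $(Y_l)_-\le\beta P^2\rho_l(\psi)$. For $l<c_0$ we use $(Y_l)_-\le\beta P^k(1-\rho_l(\psi))$, which holds because $q_k\ge\beta$. Summing over $l$ and applying (\ref{diff}), we get
\begin{align*}
V(n)&\le\beta P^2(\psi-c_0)_+(n)+\beta P^k(c_0-\psi)_+(n)\\
&\le\beta(1+7\theta)+2\beta(1+\theta)k^3\le\tfrac12.
\end{align*}
Thus $(n,c)$ is a fault in every case. Since $n\notin J$, we conclude that $c\in\Sigma$.

\emph{Step 3: exceptional blocks are rare.} Fix $r<r'$. Let $n_1<\dots<n_p$ be the states chosen with this pair, and let $c_1,\dots,c_p\in\Sigma$ be their levels from Step 2. Then
$$u_r(n_{i+1})\ge u_r(n_i)+24,\qquad u_{r'}(n_{i+1})\le u_{r'}(n_i)+2(n_{i+1}-n_i).$$
By (\ref{comb}), $c_{i+1}-c_i\ge1-2\theta(n_{i+1}-n_i)$.

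Let $\kappa(c)=|\Sigma\cap[0,c]|$. The difference $\kappa(c_{i+1})-\kappa(c_i)$ is at least $1$ if $c_{i+1}>c_i$, and at least $c_{i+1}-c_i$ otherwise. In both cases it is at least $1-2\theta(n_{i+1}-n_i)$. Since $1\le\kappa(c_i)\le|\Sigma|$, summation gives
$$p\le|\Sigma|+2\theta|W|\le2|W|/k^6.$$
There are at most $k^4/2$ pairs $(r,r')$, so at most $|W|/k^2$ blocks are exceptional.

\emph{Step 4: summation.} Over a nonexceptional block, $\sum_rU_r$ increases by at most $k\cdot2k+24k^2=26k^2$. Over an exceptional block it increases by at most $2k^3$. Hence
$$k^2U_{k^2}(b)\le\sum_rU_r(b)\le26k^2\Big(\frac{|W|}k+1\Big)+2k|W|.$$
Since $B^{k^2}=\Lambda_k$, this proves (b).
\end{proof}

\section{A lower bound in finite dimension}

The mapping below moves mass through shift registers. It creates a little extra mass whenever a functional $y_k$ is negative. One group of registers, the clock, measures progress towards the fixed point. By Lemma~\ref{Lfault}, fast progress makes the clock emit small pulses. Each pulse then passes through a long row of reservoirs with widely separated time scales. The same lemma forces a gain of mass at these scales, and the total gain outweighs the progress.

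\medskip
\noindent{\bf Construction 1}
\begin{itemize}
\item[]{\bf Parameters.} Choose an integer $k\ge4$ and put
$$A=4k^{4k^3},\qquad K=A^2,\qquad R=K^{4K^3}+1.$$
Choose an integer $N\ge A^R$ and $\mu\in(0,\frac12]$. Put $\zeta=1-\mu$ and $H=2N+2+\lceil1/\mu\rceil$. Let $\gamma_r=A^{-r}$ for $1\le r<R$, and $\gamma_R=0$.

\item[]{\bf Space.} A \emph{unit} consists of $H$ registers $z^0,\dots,z^{H-1}\in\R^K$. It has an order $k'$ and a size $\sigma$. We use one \emph{clock}, of order $k$ and size $1$, and \emph{reservoirs} indexed by $(c,r)$, $0\le c<H$, $1\le r\le R$, of order $K$ and size $\sigma_r=A^{1-r}$.

Let $X$ be the product of all these units. The norm $\|x\|$ is the sum of $\|z\|_{k'}$ over all registers $z$ of $x$, where $k'$ is the order of the unit containing $z$. Similarly, $|x|_w$ is the sum of all $|z|_w$.

\item[]{\bf Mapping.} Put $T=\zeta T_0$, where $T_0x$ is computed as follows.
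\begin{itemize}
\item[]{\it Step 1.} For each unit, compute
$$\nu=\sum_l y_{k'}(z^l)_-,\qquad\alpha=\sum_l\bar y(z^l)+\min\{\nu,\sigma\}.$$
Denote the outputs $\alpha$ of the clock and the reservoirs by $\alpha_0$ and $\alpha_{c,r}$. For the clock, also compute
$$s_c=(1-\nu)_+\,y_k(z^c)_-\in[0,1],\qquad0\le c<H.$$

\item[]{\it Step 2.} Put $f_{c,0}=s_c$ and $f_{c,r}=\gamma_r\min\{\alpha_{c,r},1\}$. The inputs of the units are
$$v_0=\alpha_0+1,\qquad v_{c,r}=\alpha_{c,r}-f_{c,r}+f_{c,r-1}.$$

\item[]{\it Step 3.} In a unit with size $\sigma$ and input $v$, replace each $z^l$ by $Sz^l+\sigma\rho_l(v/\sigma)e_1$.
\end{itemize}
\end{itemize}

We write $|x|_w=\mathcal C(x)+\mathcal R(x)$, where $\mathcal C(x)$ is the contribution of the clock and $\mathcal R(x)$ is that of the reservoirs.

\begin{lemma}\label{Lmap}
The mapping $T$ is $(1+16\beta_k)$-Lipschitz and $\mu$-strongly pseudocontractive. It has a unique fixed point $x^*$, and $\mathcal C(x^*)=\zeta/\mu$, $\mathcal R(x^*)=0$.
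\end{lemma}

\begin{proof}
For $y\in\R^H$ put $\nu=\sum_l(y_l)_-$. We claim that
$$y\mapsto\Big(\sum_ly_l+\min\{\nu,1\},\ (1-\nu)_+\,y_-\Big)$$
is nonexpansive for the $\ell_1$ norms. It suffices to vary one coordinate $y_l$, along which the mapping is continuous and piecewise smooth. Where $y_l>0$ or $\nu>1$, the derivative is $(1,0)$. Where $y_l<0$ and $\nu<1$, the first component has derivative $0$, and the derivative of the second has $\ell_1$ norm at most $\nu+(1-\nu)=1$. This proves the claim. In the same way, $y\mapsto\sum_ly_l+\min\{\nu,\sigma\}$ is nonexpansive.

Take $x,x'\in X$, let $\Delta$ denote the difference of a quantity at these two points, and put $d=x-x'$, $d'=T_0x-T_0x'$. Let $\Omega$ be the sum of $\omega_{k'}(z)$ over all registers $z$ of $d$. Writing $\bar y=y_{k'}+(\bar y-y_{k'})$ and using the claim, we get
$$|\Delta\alpha_0|+\sum_c|\Delta s_c|+\sum_{c,r}|\Delta\alpha_{c,r}|\le\Omega.$$
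Both $f_{c,r}$ and $\alpha_{c,r}-f_{c,r}$ are nondecreasing functions of $\alpha_{c,r}$, so $|\Delta v_0|+\sum_{c,r}|\Delta v_{c,r}|\le\Omega$. By the properties of the ramps, the absolute differences of the coefficients of $e_1$ in Step 3 also sum to at most $\Omega$. Lemma~\ref{Lnorm} and $\beta_K\le\beta_k$ now give
$$\|d'\|\le(1+16\beta_k)\|d\|,\qquad\|d+t(d'-d)\|\le\|d\|+o(t)\quad(t\downarrow0).$$
The convex function $t\mapsto\|d+t(d'-d)\|$ is therefore nonincreasing on $(-\infty,0]$. This is (\ref{pc}) for $T_0$.

Put $\phi^*=(1-\sum_iq_i\zeta^i)^{-1}$, so that $\phi^*\le1/\mu\le H$. Let $x^*$ have zero reservoirs and clock registers $z_i^l=\zeta^i\rho_l(\phi^*)$. Inequality (\ref{pos}) at $t=\zeta$ implies $y_k(z^l)\ge0$. Hence all $s_c$ vanish and $v_0=1+\phi^*\sum_iq_i\zeta^i=\phi^*$. It follows that $Tx^*=x^*$, and $\mathcal C(x^*)=\phi^*\sum_iw_i\zeta^i=\zeta/\mu$. Uniqueness follows from (\ref{eb}).
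\end{proof}

\begin{lemma}\label{Lkey}
Every Mann sequence for $T$ with $x^0=0$ has nonnegative coordinates and satisfies, for $n\le N$,
\begin{itemize}
\item[(a)] $\mathcal C(Tx^n)\ge\zeta\,(\mathcal C(x^n)+1)$;
\item[(b)] $k\,\mathcal C(x^n)\le60N+\mathcal R(x^n)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: scalar recursions.} Nonnegativity is clear from Step 3 of the construction. By (\ref{mann}), there is a stochastic matrix $P$ satisfying (\ref{tri}) such that
$$x^n=\sum_{0\le j<n}P(n,j)\,T_0x^j,\qquad0\le n\le N.$$
The unused weight in each row is assigned to the state $-1$. Regard each quantity in Steps 1 and 2 of the construction as a function of $n$, by evaluating it at $x^n$, and give it the value $0$ at $n=-1$.

Consider a unit with size $\sigma$ and input $v$. The $i$th coordinate of its $l$th register at $x^n$ is
\begin{equation}\label{reg}
z^l_i(n)=\sigma P^i\rho_l(v/\sigma)(n).
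\end{equation}
Put $g=\min\{\nu,\sigma\}$. We claim that
\begin{equation}\label{rec}
\alpha=Qv+g,\qquad0\le v\le Qv+2\sigma,\qquad v(n)\le2\sigma(n+1)\le\sigma H.
\end{equation}
Suppose this holds before $n$. The ramps of the earlier values $v/\sigma$ then sum to $v/\sigma$, so (\ref{reg}) gives the first relation at $n$. The construction gives $0\le v\le\alpha+\sigma$, because $0\le f_{c,r-1}\le\sigma_r$. The other two relations follow.

For the clock, (\ref{basic}) and (\ref{rec}) give
$$\mathcal C(T_0x^n)=\mathcal C(x^n)-Qv_0(n)+v_0(n)\ge\mathcal C(x^n)+1,$$
which is (a). For the reservoirs, the function $M_c=\sum_rv_{c,r}$ satisfies
\begin{equation}\label{mass}
M_c=QM_c+s_c+\sum_rg_{c,r}.
\end{equation}

Fix $n\le N$, and start the $Q$-chain with the distribution $\bar w^{-1}\sum_iw_iP^i(n,\cdot)$. Put $M=\sum_c\E M_c(Z_0)$. By (\ref{reg}),
\begin{equation}\label{norms}
\mathcal C(x^n)=\bar w\,\E v_0(Z_0),\qquad\mathcal R(x^n)=\bar wM.
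\end{equation}
By (\ref{rec}), Lemma~\ref{Lfault} applies to $\psi=v/\sigma$ in each unit, with the order $k'$ of that unit. In its notation, $y_{k'}(z^l)=\sigma Y_l$ and $\nu=\sigma V$. Also, $Y_l=0$ for $l\ge H$.

\emph{Step 2: the clock emits pulses.} Apply Lemma~\ref{Lfault} to $v_0$ with $a=-1$ and $b=N$. We obtain a set $J$ and levels $c(j)<H$, each repeated at most $k^6$ times, such that
$$s_{c(j)}(j)\ge\eta:=\beta_k/16,\qquad\forall j\in J,$$
and
\begin{equation}\label{clock}
\E v_0(Z_0)\le28\Big(\frac{N+1}k+1\Big)+\Lambda_kG,\qquad G:=\E\,\#\{i:Z_i\in J\}.
\end{equation}
It remains to bound $G$ in terms of $M$.

\emph{Step 3: a pulse passes through the reservoirs.} Fix $j\in J$ and put $c=c(j)$. Consider a particle on $\{1,\dots,R\}$ that starts at $1$. At each step it moves from $r$ to $r+1$ with probability $\gamma_r$, and otherwise stays at $r$. Let $\chi_r(i)$ be the probability that it is at $r$ after $i$ steps. Its arrival time at $r$ has mean at most $2A^{r-1}$. The probability that it has left $r$ by time $i$ is at most $iA^{-r}$. Hence
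\begin{equation}\label{chi}
\chi_r(i)\ge\tfrac12\qquad\text{for }8A^{r-1}\le i\le A^r/4.
\end{equation}

Define $\tilde v_r=\eta\sum_{i\ge0}\chi_r(i)\,Q^i(\cdot,j)$. The chain visits $j$ at most once, so $0\le\tilde v_r\le1$. Moreover,
$$\tilde v_1=(1-\gamma_1)Q\tilde v_1+\eta\mathbf 1_{\{j\}},\qquad\tilde v_r=(1-\gamma_r)Q\tilde v_r+\gamma_{r-1}Q\tilde v_{r-1}\quad(r\ge2).$$
We have $\alpha_{c,r}\ge Qv_{c,r}$ and $s_c\ge\eta\mathbf 1_{\{j\}}$. The formulas in Step 2 of the construction are nondecreasing in each $\alpha_{c,r}$, and are linear when these outputs lie in $[0,1]$. Induction on the state therefore gives $v_{c,r}\ge\tilde v_r$.

Let $\xi$ be the first time at which $Z_i\le j+A^r/4$. Let $\mathcal E_{j,r}$ be the event that the chain visits $j$ and also visits at least $8A^{r-1}$ states in $(j,j+A^r/4]$. On this event, $Z_{\xi+i}=j$ for some $i$ in the range of (\ref{chi}). By the strong Markov property,
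\begin{equation}\label{pulse}
\E v_{c,r}(Z_\xi)\ge\frac\eta2\,\Pr(\mathcal E_{j,r}).
\end{equation}

\emph{Step 4: the pulse creates mass.} Let $r\ge2$. Apply Lemma~\ref{Lfault}, with order $K$, to $v_{c,r}/\sigma_r$, taking $a=j-1$ and $b=\min\{N,j+A^r/4\}$. On the set supplied by the lemma we have $g_{c,r}\ge\sigma_r\beta_K/8$. Also $\sigma_r(|W|/K+1)\le2/A$. Use assertion (b) of that lemma at the state $Z_\xi$ and combine it with (\ref{pulse}). This gives
$$\frac\eta2\Pr(\mathcal E_{j,r})\le\frac{56}A+\frac{8\Lambda_K}{\beta_K}\,\E\Big[v_{c,r}(Z_\tau)+\sum_{i<\tau}g_{c,r}(Z_i)\Big],$$
where $\tau\ge\xi$ is the first time at which $Z_i<j$.

The time $\tau$ is bounded and does not depend on $r$. By (\ref{mass}) and optional stopping, the expectations on the right sum over $r$ to at most $\E M_c(Z_0)$. Now sum over $2\le r\le R$ and over $j\in J$. Since $|J|\le2N$ and each level occurs at most $k^6$ times,
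\begin{equation}\label{sum}
\frac\eta2\sum_{r=2}^R\sum_{j\in J}\Pr(\mathcal E_{j,r})\le(R-1)\frac{112N}A+\frac{8k^6\Lambda_K}{\beta_K}M.
\end{equation}

\emph{Step 5: few pulses are missed at each scale.} Fix $r$ and a trajectory of the chain. Divide $\{0,\dots,N\}$ into at most $4(N+1)/A^r+1$ intervals, each with at most $A^r/4$ elements. Within one interval, only the largest $8A^{r-1}$ visited states $j$ can have fewer than $8A^{r-1}$ visited states in $(j,j+A^r/4]$. Since $A^r\le N$, the total number of such states is at most
$$32(N+1)/A+8A^{r-1}\le48N/A.$$
Thus $\sum_{j\in J}\Pr(\mathcal E_{j,r})\ge G-48N/A$. Substituting in (\ref{sum}), we get
$$G\le\frac{4000N}{\beta_kA}+\frac{256k^6\Lambda_K}{\beta_k\beta_K(R-1)}M.$$
By the choice of $A$, $K$ and $R$,
$$\Lambda_kG\le1000\,k^{2k-k^3}N+256\,k^{3k^3+2k+6}K^{2K-K^3}M\le\frac{N+M}k.$$
Here we used $k\ge4$ and $256k^{3k^3+2k+7}\le A\le K$. Since $N\ge28(k+1)$, (\ref{clock}) now gives $k\,\E v_0(Z_0)\le30N+M$. Multiplying by $\bar w\le2$ and using (\ref{norms}) proves (b).
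\end{proof}

\begin{theorem}\label{T1}
For every $L>1$ there is $N_0$ with the following property. For each integer $N\ge N_0$ and each $\mu\in(0,\frac12]$, there are a dimension $d$, a norm on $\R^d$ with $\|\cdot\|_{\ell_1}\le\|\cdot\|\le L\|\cdot\|_{\ell_1}$, and an $L$-Lipschitz, $\mu$-strongly pseudocontractive mapping $T$ of this space, with fixed point $x^*\ne0$, such that every Mann sequence with $x^0=0$ satisfies
\begin{equation}\label{dist}
\|x^n-x^*\|\ge\Big(1-\frac{\mu N}{\lambda(N)}\Big)\|x^0-x^*\|,\qquad\forall n\le N.
\end{equation}
In particular, for $\mu=\lambda(N)/(2N)$,
\begin{equation}\label{res}
\|x^n-Tx^n\|\ge\frac{\lambda(N)}{4N}\|x^0-x^*\|,\qquad\forall n\le N.
\end{equation}
\end{theorem}

\begin{proof}
Take $k=\lceil240\lambda(N)\rceil$. The parameters of Construction 1 satisfy
$$\log\log\log A^R=O(k^3\log k)=o(\log\log\log N).$$
So for large $N$ we have $N\ge A^R$ and $1+16\beta_k\le\min\{L,2\}$. Use Construction 1. A diagonal change of coordinates turns $|\cdot|_w$ into the $\ell_1$ norm. Lemmas~\ref{Lnorm} and \ref{Lmap} then give the stated properties of the norm and of $T$.

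The point $x^*$ is supported on the clock, and the norm is additive over units. Hence Lemma~\ref{Lkey}(b) gives
$$\|x^n-x^*\|\ge\|x^*\|-2\,\mathcal C(x^n)+\mathcal R(x^n)\ge\|x^*\|-\frac{120N}k.$$
Since $\|x^*\|\ge\zeta/\mu\ge1/(2\mu)$, we obtain (\ref{dist}). Inequality (\ref{res}) follows from (\ref{dist}) and (\ref{eb}).
\end{proof}

For fixed $L>1$ and sufficiently small $\mu$, take $N=\lfloor\lambda(1/\mu)/(3\mu)\rfloor$ in (\ref{dist}). Together with Proposition~\ref{Pup}, this places the worst-case cost of halving the distance by a Mann sequence between
$$\frac1{3\mu}\Big(\log\log\log\frac1\mu\Big)^{1/4}\qquad\text{and}\qquad O\Big(\frac1\mu\log\frac1\mu\Big).$$

\section{A common counterexample for multistage schemes}

The following scheme contains the Krasnosel'skii--Mann iteration ($m=1$), Ishikawa's iteration ($m=2$) and Noor's iteration ($m=3$). All choices in it may be made adaptively.

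\medskip
\noindent{\bf Scheme with $m$ stages}
\begin{itemize}
\item[]{\bf Initialization.} Choose $x^0\in X$ and an integer $m\ge1$.
\item[]{\bf Iteration $n$} ($n=0,1,2,\dots$).
\begin{itemize}
\item[]{\it Step 1.} Put $y^{n,0}=x^n$. For $1\le i<m$, choose $y^{n,i}\in\conv\{x^n,Ty^{n,0},\dots,Ty^{n,i-1}\}$.
\item[]{\it Step 2.} Choose a stepsize $p_n\in[0,1]$ and a point
$$x^{n+1}\in(1-p_n)x^n+p_n\conv\{Ty^{n,0},\dots,Ty^{n,m-1}\}.$$
\end{itemize}
\end{itemize}
The points $y^{n,i}$, listed in order, form a Mann sequence in which $x^n$ has index $mn$.

\begin{theorem}\label{T2}
For every $L>1$ there are a norm on $\ell_1$ with $\|\cdot\|_{\ell_1}\le\|\cdot\|\le L\|\cdot\|_{\ell_1}$ and an $L$-Lipschitz pseudocontractive mapping $T$ of this space, with a unique fixed point, such that:
\begin{itemize}
\item[(a)] every Mann sequence with $x^0=0$ satisfies
$$\limsup_{N\to\infty}\ N\min_{n\le N}\|x^n-Tx^n\|=\infty;$$
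\item[(b)] for every $m\ge1$, every sequence generated from $x^0=0$ by the scheme with $m$ stages is unbounded, provided that $p_n\lambda(n)\to\infty$. In particular, this holds when $\inf_np_n>0$.
\end{itemize}
\end{theorem}

\begin{proof}
For $j\ge1$, choose $N_j\ge N_0$ with $\lambda_j:=\lambda(N_j)\ge4^j$. Let $X_j$, $T_j$ and $x_j^*$ be the space, mapping and fixed point from the proof of Theorem~\ref{T1}, with $N=N_j$ and $\mu_j=\lambda_j/(2N_j)$. Multiply the norm of $X_j$ by a constant so that $\|x_j^*\|=2^{-j}$.

Let $X$ be the $\ell_1$-sum of the spaces $X_j$. After a diagonal change of coordinates, $X$ is $\ell_1$ with a norm as in the statement. Define $T(x_j)_j=(T_jx_j)_j$. This maps $X$ into itself, because $\|T_jx_j-x_j^*\|\le L\|x_j-x_j^*\|$. Summing the inequalities for the components shows that $T$ is $L$-Lipschitz and pseudocontractive. Its only fixed point is $(x_j^*)_j$.

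(a) Each component of a Mann sequence for $T$ is a Mann sequence for the corresponding $T_j$. By (\ref{res}),
$$N_j\min_{n\le N_j}\|x^n-Tx^n\|\ge\tfrac14\lambda_j2^{-j}\ge2^{j-2}.$$

(b) The $j$th component of the sequence follows the same scheme for $T_j$. We first work in this component, with its norm before rescaling, and omit the index $j$. Put
$$\delta(x)=\big(\zeta/\mu-\mathcal C(x)\big)_+.$$
This function is convex on the nonnegative cone, where $\mathcal C$ is linear. By Lemma~\ref{Lkey}(a), $\delta(Ty)\le\zeta\delta(y)$ for every term $y$ of index at most $N$ in the associated Mann sequence. So if $m(n+1)\le N$, induction on $i$ gives $\delta(y^{n,i})\le\delta(x^n)$, and then
$$\delta(x^{n+1})\le(1-\mu p_n)\,\delta(x^n).$$

Let $\bar n=\lfloor N/m\rfloor$. Since $\lambda$ is increasing and $p_n\lambda(n)\to\infty$,
$$\mu\sum_{n<\bar n}p_n\ge\frac1{2N}\sum_{\bar n/2\le n<\bar n}p_n\lambda(n)\to\infty\qquad\text{as }j\to\infty.$$
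For large $j$ we therefore have $\delta(x^{\bar n})\le\frac12\delta(0)$. This means that $\mathcal C(x^{\bar n})\ge\zeta/(2\mu)\ge1/(4\mu)$.

Now $60N=30\lambda(N)/\mu\le k/(8\mu)$ and $\|x^*\|\le2/\mu$. Hence Lemma~\ref{Lkey}(b) yields
$$\|x^{\bar n}\|\ge\mathcal R(x^{\bar n})\ge\frac k{4\mu}-\frac k{8\mu}\ge\frac k{16}\|x^*\|\ge\lambda(N)\|x^*\|.$$
The inequality between the first and last terms is unaffected by rescaling. Returning to $X$, we conclude that $\sup_n\|x^n\|\ge\lambda_j2^{-j}\ge2^j$ for all large $j$.
\end{proof}

\medskip
\noindent{\bf Conclusion.} For methods built from convex combinations, Lipschitz pseudocontractions in general normed spaces are strictly harder than nonexpansive mappings. This is so even when the Lipschitz constant is arbitrarily close to $1$ and the norm is arbitrarily close to that of $\ell_1$. With stepsizes bounded away from zero, no fixed number of Ishikawa stages guarantees even boundedness of the iterates. The exact size of the superlinear factor, and the case of methods with negative coefficients, are not settled here.

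\end{document}
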